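# Dropout Lets Bilevel Data Cleaning Learn from One Validation Example

Claude

*Autonomous unpublished manuscript*

## Abstract

Bilevel data cleaning tunes many upper-level variables on a small validation set, and so it overfits. Dropout is known to help in experiments, but its existing analysis concerns only convergence. We prove that dropout on the example weights prevents this overfitting when the mask is drawn before the lower-level problem is solved. Consider regression with any analytic network with $W$ parameters. If $4W+2$ training labels are correct and the others are arbitrary, then with **one** validation example every minimizer of the dropout objective recovers the target network and discards every wrong label. We also prove that the dropout validation loss bounds the test error uniformly over all example weights and all bounded hidden-layer parameters. For Gaussian linear models with $n$ training examples, $k$ validation examples and keep probability $p$, the worst-case ratio between the two is $\Theta(pn/k)$. The position of the mask is essential: averaging over masks inside the lower level fails even when $k$ is proportional to the dimension.

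## 1 Introduction

Data cleaning gives each training example a weight and tunes the weights on trusted data (Franceschi et al., 2017). Let $(x_i,y_i)_{i\le n}$ be a training set with corrupted labels, and let $(x'_j,y'_j)_{j\le k}$ be a validation set. Write a network as $\langle w,\phi_\theta(x)\rangle$, where $\theta$ contains the hidden layers and $w\in\mathbb R^d$ is the last layer. Let $L_\theta$ be the space of functions obtained by varying $w$. For the squared loss, the problem is

$$\min_{\theta,\lambda}\ F(f_{\theta,\lambda})\quad\text{s.t.}\quad f_{\theta,\lambda}=\arg\min_{f\in L_\theta}\sum_{i=1}^n\lambda_i\,(y_i-f(x_i))^2,\tag{1}$$

where $F(f)=\frac1k\sum_j(f(x'_j)-y'_j)^2$. As in meta-learning (Franceschi et al., 2018), we let the upper level choose the hidden layers too. It can then typically fit a small validation set exactly while learning little.

Yu et al. (2024) observed overfitting in both of these tasks. They proposed a bilevel model with dropout, analyzed convergence to its stationary points, and reported better test accuracy. Their analysis leaves open the question that motivated it: *does dropout provably prevent overfitting in bilevel training?*

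We show that the answer depends on where the mask is placed. Our contributions are as follows.

- **Exact cleaning from one example.** If the example weights are masked before the lower level is solved, one validation example suffices for exact recovery. This holds for analytic networks of any depth and for any fraction of adversarial labels (Theorem 1).
- **A uniform guarantee.** The test error is at most $O(pn)$ times the dropout validation loss, simultaneously for all $(\theta,\lambda)$ (Theorem 2). The bound therefore holds for every algorithm, after any number of iterations.
- **The sharp rate.** For Gaussian linear models the factor is $\Theta(pn/k)$. At noise level $\sigma$, the worst-case squared error of a minimizer is $\Theta(\sigma^2d/k)$ (Theorems 3 and 4).
- **A separation.** Under random mislabeling, our model has squared error $O(\sigma^2)$ with $k=1$. Every minimizer of the model of Yu et al. has constant error, even for $k$ proportional to $d$ (Theorem 4).

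These results are statistical. We do not prove that a gradient method finds a global minimizer.

### 1.1 Related work

Generalization in bilevel optimization has been studied through algorithmic stability (Bao et al., 2021; X. Zhang et al., 2026; Y. Zhou et al., 2026) and in the neural tangent regime (El Khoury et al., 2026). These bounds contain a term that vanishes only as the validation set grows. Y. Zhang et al. (2025) prove that reweighting filters noisy labels when the tangent kernel separates the classes, but their guarantee ends once the validation loss is small. Ivanova & Ablin (2023) and Xiao & Chen (2024) study the optimization of the weights. We know of no earlier result in which minimizing a bilevel validation objective on a bounded number of examples forces exact recovery.

Bernoulli masks outside the lower level were used, with learned probabilities, for coreset selection (X. Zhou et al., 2022). We show that such masks make the objective seek a model that fits many labels, as RANSAC (Fischler & Bolles, 1981) and least median of squares (Rousseeuw, 1984) do explicitly.

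Choosing from a short list with a few trusted examples is the idea of semi-verified learning (Charikar et al., 2017). That anti-concentration keeps the list short is known from list-decodable regression (Karmalkar et al., 2019; Raghavendra & Yau, 2020). Procedures that construct such a list explicitly depend better on the noise than our Theorem 3(b). Our result is that dropout decodes implicitly, with no list and no training-loss penalty in the upper level.

Our variance bound follows the Cramér–Rao pattern (Cacoullos, 1982) and uses integration by parts for Bernoulli variables (Privault, 2008). The new ingredient is a test function that is insensitive to arbitrarily large residuals.

## 2 Preliminaries

Let $\theta$ range over a set $\Theta\subseteq\mathbb R^{W-d}$. Put $\mathcal F=\bigcup_\theta L_\theta$, and fix a target $f^*\in\mathcal F$. All inputs are i.i.d. with law $P$, and $n\ge2$. For a function $g$, let $\|g\|$ be its $L^2(P)$ norm and let $\|g\|_V^2=\frac1k\sum_jg(x'_j)^2$.

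The training labels may depend arbitrarily on $f^*$ and on all training inputs. We require only that **the training set is independent of the validation inputs**. A training label is *correct* if $y_i=f^*(x_i)$. The validation set is *clean* if $F(f^*)=0$.

For a budget $\alpha\in(0,1]$, the weights range over

$$\Lambda=\Big\{\lambda\in[0,1]^n:\ \sum_i\lambda_i\ge\alpha n\Big\}.$$

The letters $C,c$ denote positive constants that may change between occurrences. Each statement specifies what they depend on.

### 2.1 Dropout

A mask with keep probability $p$ is a vector $m$ of independent $\mathrm{Bernoulli}(p)$ variables. We write $m\lambda$ for the entrywise product and put $q=1-p$. As usual, dropout is switched off at test time (Srivastava et al., 2014).

## 3 Dropout in Bilevel Problems

Fix the features for a moment, and let $G(\lambda,w)$ be the weighted training loss. With the weights rather than their logits as variables, the model of Yu et al. (2024) is

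$$\min_{\lambda\in\Lambda}\ \mathbb E_{m_w}F(m_ww(\lambda))\quad\text{s.t.}\quad w(\lambda)=\arg\min_w\ \mathbb E_{m_\lambda,m_w}G(m_\lambda\lambda,m_ww).\tag{2}$$

The masks have keep probabilities $p_\lambda,p_w\in(0,1]$, and the test-time predictor is $p_ww(\lambda)$. Here a single lower-level solution serves all masks.

We instead solve the lower level separately for each mask:

$$\min_{\theta\in\Theta,\ \lambda\in\Lambda}\ \Phi(\theta,\lambda):=\mathbb E_m\,F(f_{\theta,m\lambda}).\tag{3}$$

A mask for which the function $f_{\theta,m\lambda}$ is not unique contributes zero. The test-time predictor is $f_{\theta,\lambda}$.

A hypergradient method is adapted to (3) by drawing one mask per outer step and holding it fixed during the inner solve. Only the last layer is refitted under the mask.

## 4 Analysis of Model (3)

**Assumption 1.** *The map $(\theta,x)\mapsto\phi_\theta(x)$ is real-analytic on the whole Euclidean space, one of its coordinates is the constant $1$, and $P$ has a density.*

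This covers networks of any depth with an output bias that are built from tanh, sigmoid, GELU, softplus or softmax attention layers.

**Theorem 1.** *Suppose Assumption 1 holds, $0<p<1$ and $\alpha n\ge4W+2$. Suppose at least $\alpha n$ training labels are correct and the validation set is clean, with any size $k\ge1$. Then almost surely $\min\Phi=0$, and every minimizer satisfies*

$$f_{\theta,\lambda}=f^*,\qquad \lambda_i=0\ \text{ whenever } y_i\ne f^*(x_i).$$

Taking $\alpha=(4W+2)/n$ allows any number of wrong labels. To handle noise and inexact minimization, we use the following condition on the training inputs. It is verified in the proofs of Theorems 2 and 3.

**Assumption 2.** *Let $\beta=\alpha^2/100$. There are $\kappa\in(0,1]$ and $K,D\ge1$ such that:*

(i) *for each $g\in\mathcal F-\mathcal F$, at most $\beta n$ indices satisfy $|g(x_i)|<\kappa\|g\|$;*

(ii) *for each $f\in\mathcal F$, $\ \sum_if(x_i)^2\le Kn\|f\|^2$ and $\max_if(x_i)^2\le D\|f\|^2$.*

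From now on $p\le p_0$ for a fixed $p_0<1$. Define

$$T_\theta=\frac1k\sum_{j}\sup_{0\neq f\in L_\theta}\frac{f(x'_j)^2}{\|f\|^2},\qquad M=\sup_{0\ne g\in\mathcal F-\mathcal F}\frac{\|g\|_V^2}{\|g\|^2}.$$

We say that $f$ *fits* label $i$ within $\tau$ if $|y_i-f(x_i)|\le\tau$. The main step is that the dropout validation loss controls the training residuals.

**Proposition 1.** *Suppose Assumption 2 holds. There is $C=C(\alpha,\kappa,K,p_0)$ with the following property. Let $pn\ge CD\log n$, $\lambda\in\Lambda$ and $T_\theta>0$, and put*

$$\tau^2=C\,pn\,\Phi(\theta,\lambda)/T_\theta .$$

*Then, for arbitrary training labels and arbitrary validation data, some $f^\circ\in L_\theta$ fits at least $\alpha n/2$ labels within $\tau$ and satisfies*

$$F(f^\circ)\le8\Phi(\theta,\lambda),\qquad\|f^\circ-f_{\theta,\lambda}\|\le\tau.$$

Functions that fit so many labels lie near $O(1/\alpha)$ candidates, which depend only on the training set. The validation set only has to distinguish these.

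**Proposition 2.** *Fix a training set satisfying Assumption 2, and let $pn\ge CD\log n$. Suppose $\kappa'\in(0,1]$ satisfies $\Pr(\|g\|_V<\kappa'\|g\|)\le\alpha\delta/5$ for each fixed $g\in\mathcal F-\mathcal F$. Then with probability at least $1-\delta$, for all $\lambda\in\Lambda$ and all $\theta$ with $T_\theta>0$,*

$$\|f_{\theta,\lambda}-f^*\|^2\le\frac{C}{\kappa'^2}\left[\Big(1+\frac{pn(1+M)}{T_\theta}\Big)\Phi(\theta,\lambda)+F(f^*)\right],$$

*where $C=C(\alpha,\kappa,K,p_0)$.*

**Theorem 2.** *Suppose Assumption 1 holds, $\Theta$ is compact and $P$ has bounded support. There is $C=C(\phi,\Theta,P,\alpha,p_0,\delta)$ such that the following holds whenever $pn\ge C\log n$ and $k\ge1$. With probability at least $1-\delta$,*

$$\|f_{\theta,\lambda}-f^*\|^2\le C\big(pn\,\Phi(\theta,\lambda)+F(f^*)\big)\qquad\text{for all }\theta\in\Theta,\ \lambda\in\Lambda.$$

**Remark 1.** Theorem 2 does not assume that any training label is correct. Correct labels are needed only to make $\Phi$ small. The theorem also covers hidden layers trained in the lower level, since the network at any stationary point of the weighted training loss equals $f_{\theta,\lambda}$.

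The constant in Theorem 2 depends on the architecture in a non-explicit way. For linear models we determine the dependence on the dimension.

**Theorem 3.** *Let $\phi(x)=x\sim N(0,I_d)$ and $f^*=\langle w^*,\cdot\rangle$, and let $w_\lambda$ be the test-time predictor of (3). Suppose the validation set is clean, $1\le k\le d$, and $pn\ge C(d+\log n)\log n$, where $C=C(\alpha,p_0,\delta)$. Each of the following holds with probability at least $1-\delta$.*

(a) *For all $\lambda\in\Lambda$, $\ \|w_\lambda-w^*\|^2\le C\,\dfrac{pn}{k}\,\Phi(\lambda)$.*

(b) *Suppose a fixed set of at least $\alpha n$ labels is correct up to independent $N(0,\sigma^2)$ noise. Then every minimizer of (3) satisfies $\|w_\lambda-w^*\|^2\le C\sigma^2d/k$.*

**Remark 2.** The factor $pn/k$ is the expected number of surviving training examples per validation example. Least squares on $k$ noisy trusted examples attains the rate $\sigma^2d/k$ only once $k$ exceeds $d$. Part (b) holds down to $k=1$.

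## 5 Random Mislabeling

Yu et al. (2024) run experiments in which 60% of the examples are mislabeled at random. We analyze a regression version of this setting. Let $\alpha=0.4$, $\|w^*\|=1$ and $5\mid n$. Let $\zeta_i$ be independent standard Gaussians. A fixed set of $0.4n$ examples has labels $\langle w^*,x_i\rangle+\sigma\zeta_i$, and the others have labels $\rho\zeta_i$.

**Theorem 4.** *Under the hypotheses of Theorem 3, each of the following holds with probability at least $1-\delta$. The constants depend only on $p_0$ and $\delta$, and in (b) also on $p_w$.*

(a) *If $\rho=1$ and $\sigma\le c$, every minimizer of (3) has squared error at most $C\sigma^2$, even for $k=1$.*

(b) *Let $\rho=1$ and $k\le cd$. If $p_w=1$, some minimizer of (2) has zero validation loss and squared error at least $1/4$. If $p_w<1$ and $k\ge C\log d$, every minimizer of (2) has squared error at least $1/4$.*

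(c) *If $k\le cd$, there are $\sigma,\rho$ of order $\sqrt{k/d}$ for which $\min\Phi\le Ck/(pn)$ and every minimizer of (3) has squared error at least $1/4$.*

Part (b) includes data cleaning without dropout, for which no finite factor can replace $pn/k$. Part (c) shows that both bounds of Theorem 3 are sharp.

## 6 Conclusion

When the example weights are masked outside the lower level, the validation loss measures how well the weighted training examples agree with each other. This reduces the required number of validation examples from the order of the dimension to one.

Our proofs use real-valued labels and anti-concentration, so they do not cover hard class labels or general ReLU networks. Efficient minimization of (3) remains open. With an adversarial majority it may be hard, given the statistical query lower bounds for list-decodable regression (Diakonikolas et al., 2021).

## A Proof of Theorem 1

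We use Sontag (2002, Theorem 2): for a real-analytic family of functions with $W$ parameters, almost every $(2W+1)$-tuple of inputs distinguishes all distinct members. Hence, almost surely:

(∗) Two functions in $\mathcal F$ that agree on $2W+1$ training inputs are equal.

Let $\mathcal L$ be the set of functions in $\mathcal F$ that fit at least $2W+1$ labels exactly. It is finite by (∗), and it is independent of $x'_1$. A nonzero analytic function vanishes only on a null set. So, almost surely, $f\in\mathcal L$ and $f(x'_1)=f^*(x'_1)$ imply $f=f^*$.

Taking the target's hidden layers and the indicator of the correct labels gives $\Phi=0$.

**Claim.** If $\nu\in[0,1]^n$ has at least $4W+1$ nonzero entries and $\Phi(\theta,\nu)=0$, then $f_{\theta,\nu}=f^*$.

Let $\varphi(x)$ be the vector of values of a basis of $L_\theta$, and put $\varphi_i=\varphi(x_i)$. These vectors are nonzero because $1\in L_\theta$. Let $\nu^i$ be $\nu$ with entry $i$ set to zero. By (∗), the lower level has unique solutions $w$ for $\nu$ and $w^i$ for $\nu^i$. With $H=\sum_j\nu_j\varphi_j\varphi_j^\top$, the normal equations give

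$$H(w-w^i)=\nu_i\,(y_i-\langle\varphi_i,w^i\rangle)\,\varphi_i.\tag{4}$$

Every mask has positive probability, so $w$ and all the $w^i$ predict $y'_1$ at $x'_1$. Put $u=H^{-1}\varphi(x'_1)\ne0$. Then (4) gives

$$\nu_i\,(y_i-\langle\varphi_i,w^i\rangle)\,\langle\varphi_i,u\rangle=0\quad\text{for all }i.$$

By (∗), the nonzero function $\langle u,\varphi\rangle\in\mathcal F$ vanishes on at most $2W$ training inputs. Thus $y_i=\langle\varphi_i,w^i\rangle$ for at least $2W+1$ indices, and (4) gives $w^i=w$ for each of them. So $f_{\theta,\nu}\in\mathcal L$, which proves the claim.

Now let $(\theta,\lambda)$ be a minimizer and let $\lambda_i>0$. Every masked version of $\lambda^i$ is a masked version of $\lambda$, so $\Phi(\theta,\lambda^i)=0$. The claim gives $f_{\theta,\lambda}=f_{\theta,\lambda^i}=f^*$. By (4), $y_i=f^*(x_i)$. ∎

## B Proof of Proposition 1

### B.1 Splitting the mask

Fix $\theta$ and $\lambda$. Define $\varphi$ and $\varphi_i$ as above, now using an $L^2(P)$-orthonormal basis of $L_\theta$. Then

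$$T_\theta=\tfrac1k\sum_j\|\varphi(x'_j)\|^2,\qquad\|\varphi_i\|^2\le D,\qquad\sum_i\varphi_i\varphi_i^\top\preceq KnI.$$

Assumption 2(i) implies $\dim L_\theta\le n$ and

$$\sum_i\nu_i\varphi_i\varphi_i^\top\succeq\kappa^2\Big(\sum_i\nu_i-\beta n\Big)I\qquad\text{for all }\nu\in[0,1]^n.\tag{5}$$

Write $r_i(w)=y_i-\langle\varphi_i,w\rangle$ and $H_m=\sum_im_i\lambda_i\varphi_i\varphi_i^\top$. Let $w_m$ and $w_\lambda$ be the lower-level solutions for $m\lambda$ and $\lambda$.

The hypothesis on $pn$ makes $n$ as large as we need. Split the indices greedily into $I_0$ and $I_1$, each of $\lambda$-weight at least $\alpha n/3$, and write $m=(m^0,m^1)$. Put $\mu=\kappa^2\alpha/4$. Call $m^b$ *regular* if

$$\tfrac12\mu pn\,I\preceq\sum_{i\in I_b}m_i\lambda_i\varphi_i\varphi_i^\top\preceq2Kpn\,I.$$

By (5), the mean of this matrix lies between $\mu pnI$ and $KpnI$. The matrix Chernoff inequality (Tropp, 2012) gives

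$$\Pr(m^b\text{ is not regular})\le ne^{-\mu pn/(8D)}+ne^{-Kpn/(3D)}\le n^{-2}\le\tfrac1{16}.\tag{6}$$

Call $w$ *$\tau$-consistent on $I_b$* if the indices $i\in I_b$ with $|r_i(w)|\le\tau$ carry at least $3/4$ of the weight of $I_b$.

### B.2 A variance lower bound

**Lemma 1.** *Fix a regular $m^0$ and $\tau>0$. Suppose that, with probability at least $1/4$ over $m^1$, $w_m$ is not $\tau$-consistent on $I_1$. Then for every vector $a$ and every number $y$,*

$$\mathbb E_{m^1}(\langle a,w_m\rangle-y)^2\ge c\,\tau^2\|a\|^2/(pn).$$

*Proof.* All indices lie in $I_1$, and all expectations are over $m^1$. Define the following functions of the mask:

$$g=\langle a,w_m\rangle-y,\quad u=H_m^{-1}a,\quad s_i=\langle\varphi_i,u\rangle,\quad t_i=r_i(w_m)/\tau,\quad h_{ij}=\varphi_i^\top H_m^{-1}\varphi_j.$$

For every $m^1$ we have $H_m\succeq\frac12\mu pnI$. Hence

$$|h_{ij}|\le\frac{2D}{\mu pn}\le\frac12,\qquad\sum_jh_{ij}^2\le\frac{4KnD}{(\mu pn)^2}\le\frac Cp,\qquad\sum_is_i^2\le\frac{Cn\|a\|^2}{(pn)^2}.\tag{7}$$

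Suppose $m_j=0$, and put $c_j=\lambda_j/(1+\lambda_jh_{jj})\in[\lambda_j/2,1]$. By the Sherman–Morrison formula, switching $m_j$ to $1$ has the effect

$$g\mapsto g+\tau c_js_jt_j,\qquad s_i\mapsto s_i-c_jh_{ij}s_j,\qquad t_i\mapsto t_i-c_jh_{ij}t_j.\tag{8}$$

In particular, $s_j$ and $t_j$ are multiplied by a factor in $[1/2,1]$.

Let $\psi(t)=t/(1+t^2)$. Let $V_i$ be $s_i\psi(t_i)$, evaluated with $m_i$ set to $0$. Our test function is

$$\Psi=\sum_i(m_i-p)V_i.$$

Write $\partial_i$ for the value at $m_i=1$ minus the value at $m_i=0$. Since $V_i$ does not depend on $m_i$, conditioning on all but one or two coordinates gives

$$\mathbb E[g\Psi]=pq\sum_i\mathbb E[V_i\,\partial_ig],\qquad\mathbb E\Psi^2=pq\sum_i\mathbb EV_i^2+(pq)^2\sum_{i\ne j}\mathbb E[\partial_jV_i\,\partial_iV_j].\tag{9}$$

*The correlation.* By (8), $V_i\partial_ig=\tau c_is_i^2t_i^2/(1+t_i^2)$, evaluated at $m_i=0$. Switching $m_i$ on can only shrink $|s_i|$ and $|t_i|$. So at the actual mask,

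$$V_i\,\partial_ig\ge\tfrac\tau4\lambda_is_i^2\,\mathbf 1\{|t_i|>1\}.$$

With probability at least $3/16$, $m^1$ is regular and $w_m$ is not $\tau$-consistent on $I_1$. On this event $\|u\|\ge\|a\|/(4Kpn)$, and the indices with $|t_i|>1$ have weight at least $\alpha n/12$. By (5) and (9),

$$\mathbb E[g\Psi]\ge c\,\tau\|a\|^2/(pn).\tag{10}$$

*The second moment.* We have $|V_i|\le|s_i|$ at every mask. By (7), the first term of $\mathbb E\Psi^2$ is therefore at most $C\|a\|^2/(pn)$.

For the second term, fix $i\ne j$ and evaluate $s,t,c$ and $h=h_{ij}$ at $m_i=m_j=0$. By (8),

$$\partial_jV_i=s_i\big[\psi(t_i-c_jht_j)-\psi(t_i)\big]-c_jhs_j\,\psi(t_i-c_jht_j),$$

and symmetrically for $\partial_iV_j$. Assume without loss of generality that $|t_i|\le|t_j|$. Since $|\psi|,|\psi'|\le1$,

$$|\partial_jV_i|\le|h|\,(|s_i|+|s_j|)\,(1+|t_j|).$$

Every $z$ between $t_j$ and $t_j-c_iht_i$ satisfies $|z|\ge|t_j|/2$. For such $z$, we have $|\psi'(z)|\le4/(1+t_j^2)$ and $|\psi(z)|\le4/(1+|t_j|)$. Hence

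$$|\partial_iV_j|\le\frac{8|h|\,(|s_i|+|s_j|)}{1+|t_j|}.$$

The residuals cancel in the product:

$$|\partial_jV_i\,\partial_iV_j|\le16h^2(s_i^2+s_j^2).$$

The event $m_i=m_j=0$ has probability $q^2$ and is independent of the other coordinates. So the second term of $\mathbb E\Psi^2$ is at most $32p^2\,\mathbb E\sum_{i,j}h_{ij}^2s_i^2$, now evaluated at the actual mask. By (7), we obtain $\mathbb E\Psi^2\le C\|a\|^2/(pn)$.

Combining this with (10) and $\mathbb Eg^2\ge(\mathbb E[g\Psi])^2/\mathbb E\Psi^2$ proves the lemma. ∎

### B.3 Constructing $f^\circ$

Let $F_m$ be the contribution of mask $m$ to $\Phi$. Average Lemma 1 over $(a,y)=(\varphi(x'_j),y'_j)$. Under the hypothesis of the lemma, this gives

$$\tau^2\le C_1pn\,\mathbb E[F_m\mid m^0]/T_\theta.$$

Fix any $\varepsilon>\sqrt{C_1pn\Phi/T_\theta}$, and put

$$\tau(m^0)=\varepsilon+\sqrt{C_1pn\,\mathbb E[F_m\mid m^0]/T_\theta}.$$

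Then $\mathbb E\,\tau(m^0)^2\le4\varepsilon^2$, and for every regular $m^0$,

$$\Pr_{m^1}\big(w_m\text{ is }\tau(m^0)\text{-consistent on }I_1\big)>3/4.\tag{11}$$

With probability at least $7/8$, $m^0$ is regular and $\tau(m^0)\le8\varepsilon$. So with probability at least $21/32$, $w_m$ is defined and is $8\varepsilon$-consistent on $I_1$. The same holds for $I_0$ by symmetry. Also $\Pr(F_m>8\Phi)\le1/8$.

Hence some mask yields a vector $w^\circ$ that is $8\varepsilon$-consistent on both halves and has validation loss at most $8\Phi$. The function $f^\circ=\langle w^\circ,\varphi\rangle$ fits at least $3\alpha n/4$ labels within $8\varepsilon$.

### B.4 Switching dropout off

Consider the random vector

$$Z=\sum_im_i\lambda_ir_i(w^\circ)\varphi_i=Z_0(m^0)+Z_1(m^1).$$

Whenever $w_m$ is defined, $Z=H_m(w_m-w^\circ)$.

On the event in (11), $w_m$ and $w^\circ$ fit at least $\alpha n/6>\beta n$ common labels, within $\tau(m^0)$ and $8\varepsilon$ respectively. Assumption 2(i) then gives $\kappa\|w_m-w^\circ\|\le9\tau(m^0)$. Using (6), for every regular $m^0$,

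$$\Pr_{m^1}\big(\|Z\|\le Cpn\,\tau(m^0)\big)>1/2.\tag{12}$$

Let $\tilde m^0$ be an independent copy of $m^0$, and put $Y=Z_0(m^0)-Z_0(\tilde m^0)$. If both copies are regular, some $m^1$ satisfies the event in (12) for both. In that case

$$\|Y\|\le Cpn\,(\tau(m^0)+\tau(\tilde m^0)).$$

The vector $Y$ is a sum of fixed vectors with independent symmetric coefficients, whose second and fourth moments equal $2pq$. Expanding gives

$$\mathbb E\|Y\|^4\le\Big(3+\frac1{2pq}\Big)(\mathbb E\|Y\|^2)^2.$$

By Cauchy–Schwarz and (6), the event that some copy is irregular contributes at most half of $\mathbb E\|Y\|^2$. Therefore $\mathbb E\|Y\|^2\le C(pn\varepsilon)^2$. The same argument applies to $Z_1$, so

$$\mathbb E\|Z-\mathbb EZ\|^2\le C(pn\varepsilon)^2.$$

By (12), $\|Z\|\le Cpn\varepsilon$ with probability at least $7/16$. Chebyshev's inequality now gives $\|\mathbb EZ\|\le Cpn\varepsilon$. On the other hand,

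$$\mathbb EZ=p\Big(\sum_i\lambda_i\varphi_i\varphi_i^\top\Big)(w_\lambda-w^\circ).$$

By (5), $\|w_\lambda-w^\circ\|\le C\varepsilon$. Finally, let $\varepsilon$ decrease to $\sqrt{C_1pn\Phi/T_\theta}$. There are finitely many masks, so one choice of $w^\circ$ works in the limit. ∎

## C Proof of Proposition 2

We need a form of the Johnson bound that holds at all scales simultaneously.

**Lemma 2.** *For each $\eta>0$ there is a list of at most $5/\alpha$ functions $f_l\in\mathcal F$, depending only on $\eta$ and the training set, with the following property. If $f\in\mathcal F$ fits at least $\alpha n/2$ labels within $\tau$, then $\|f-f_l\|\le3(\tau+\eta)/\kappa$ for some $l$.*

*Proof.* Let $s(f)$ be $\eta$ plus the least $\tau$ for which $f$ fits at least $\alpha n/2$ labels. Call $f$ *covered* if $\|f-f_l\|\le3s(f)/\kappa$ for some $f_l$ already chosen. While uncovered functions remain, choose one whose value of $s$ is at most twice the infimum among them.

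Let $A_l$ be the set of labels that $f_l$ fits within $s(f_l)$. For $l<j$ we have $s(f_l)\le2s(f_j)$. So for $i\in A_l\cap A_j$,

$$|f_l(x_i)-f_j(x_i)|\le3s(f_j)<\kappa\|f_l-f_j\|.$$

Thus $|A_l\cap A_j|\le\beta n$. If $L=\lceil4/\alpha\rceil\le5/\alpha$ functions were chosen, inclusion–exclusion would give

$$n\ge L\alpha n/2-L^2\beta n/2\ge2n-n/8,$$

a contradiction. ∎

The list is independent of the validation inputs. So with probability at least $1-\delta$, $\kappa'\|f_l-f^*\|\le\|f_l-f^*\|_V$ for all $l$. On this event, the triangle inequality shows that every $f\in\mathcal F$ that fits $\alpha n/2$ labels within some $\tau$ satisfies

$$\kappa'\|f-f^*\|\le\|f-f^*\|_V+3(1+\sqrt M)(\tau+\eta)/\kappa.\tag{13}$$

The event that (13) holds for all such $(f,\tau)$ shrinks as $\eta\downarrow0$. Hence it has probability at least $1-\delta$ also for $\eta=0$.

Apply (13) to the function $f^\circ$ of Proposition 1. Since $\|f^\circ-f^*\|_V\le\sqrt{8\Phi}+\sqrt{F(f^*)}$ and $\|f_{\theta,\lambda}-f^\circ\|\le\tau$, the proposition follows. ∎

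## D Proof of Theorem 2

Let $B$ be a closed ball containing the support of $P$. The next lemma is known in substance from the theory of Bernstein classes (Roytwarf & Yomdin, 1997).

**Lemma 3.** *There is a compact set $\mathcal G\subset C(B)$ with two properties. Each member is bounded by $1$ and is nonzero almost everywhere. Each nonzero element of $\mathcal F-\mathcal F$ is a multiple of a member.*

*Proof.* Let $\Gamma(\xi,x)=\langle w,\phi_\theta(x)\rangle-\langle w',\phi_{\theta'}(x)\rangle$. Here $\xi=(\theta,\theta',w,w')$ ranges over the compact set $\Xi$ defined by $\theta,\theta'\in\Theta$ and $\|(w,w')\|\le1$. Extend $\Gamma$ to a bounded holomorphic function on $N\times U$, where $N$ is a complex neighborhood of $\Xi$ and $U$ is a convex complex neighborhood of $B$.

Fix $\xi_0\in\Xi$. The ring of holomorphic germs at $\xi_0$ is Noetherian. So the ideal generated by the germs of $\Gamma(\cdot,z)$, $z\in U$, is generated by finitely many $\Gamma(\cdot,z_l)$.

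Cartan's theorem on division with bounds (Gunning & Rossi, 1965, Section II.D) provides a compact neighborhood $\Delta\subset N$ of $\xi_0$ and a constant $C$ with the following property. Every $h$ holomorphic near $\Delta$ whose germ lies in this ideal equals $\sum_la_l\Gamma(\cdot,z_l)$ on $\Delta$, with $\sup_\Delta|a_l|\le C\sup_\Delta|h|$. Taking $h=\Gamma(\cdot,z)$ gives

$$\sup_{z\in U}|\Gamma(\xi,z)|\le C'\max_l|\Gamma(\xi,z_l)|\qquad\text{for }\xi\in\Delta.$$

Cover $\Xi$ by finitely many such neighborhoods. We obtain a finite set $E\subset U$ with $\max_E|g|\ge c\sup_U|g|$ for all $g=\Gamma(\xi,\cdot)$.

Normalize each nonzero $g$ so that $\sup_U|g|=1$, and let $\mathcal G$ be the closure of these functions in $C(B)$. By Montel's theorem, $\mathcal G$ is compact, and each member extends holomorphically to $U$ with $\max_E|g|\ge c$. Such a function is not identically zero, so its zero set in $B$ is null. ∎

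By compactness, $c_0=\min_{\mathcal G}\|g\|>0$. So Assumption 2(ii) holds with $K=D=c_0^{-2}$, and $M\le c_0^{-2}$. Also $T_\theta\ge1$, because $1\in L_\theta$.

The map $(g,\kappa)\mapsto P(|g|\le2\kappa)$ is upper semicontinuous and vanishes on $\mathcal G\times\{0\}$. Hence for every $\eta>0$ there is $\kappa\in(0,1]$ with

$$P(|g|\le2\kappa)\le\eta\qquad\text{for all }g\in\mathcal G.\tag{14}$$

Take $\eta=\beta/2$ and a finite $\kappa$-net of $\mathcal G$ in $C(B)$. For $n\ge C$, with probability at least $1-\delta/2$, each net point $h$ has $|h(x_i)|\le2\kappa$ for at most $\beta n$ indices. Since $\|g\|\le1$ on $\mathcal G$, Assumption 2(i) follows.

If $\|g\|_V<\kappa'$, then $|g|<2\kappa'$ on at least $3/4$ of the validation inputs. By Markov's inequality,

$$\Pr(\|g\|_V<\kappa')\le\tfrac43P(|g|<2\kappa').\tag{15}$$

So (14) supplies a value of $\kappa'$ that works for every $k$. Proposition 2, applied with $\delta/2$, completes the proof. ∎

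## E Proofs of Theorems 3 and 4

Below, "with high probability" means with probability at least $1-\delta/20$, for a suitable choice of constants.

Slabs in $\mathbb R^d$ have VC dimension $O(d)$. So for $n\ge Cd$, Assumption 2(i) holds with high probability with $\kappa=\beta/2$. Standard Gaussian norm bounds give Assumption 2(ii) with $K=9$ and $D=C(d+\log n)$.

Let $A=\frac1k\sum_jx'_jx_j'^\top$. With high probability, $T_\theta=\operatorname{tr}A\in[cd,Cd]$ and $M=\|A\|\le Cd/k$. By (15), $\kappa'$ can be taken to depend only on $\alpha$ and $\delta$. Proposition 2 now gives **Theorem 3(a)**.

**Lemma 4.** *Fix the validation set and a vector $v$ with $F(v)=0$. Suppose a set of at least $\alpha n$ training examples is i.i.d., with $x\sim N(0,\Sigma)$ for some $\Sigma\succeq\frac34I$, and with $y$ equal to $\langle v,x\rangle$ plus independent $N(0,s^2)$ noise. Then with high probability $\min\Phi\le Cs^2\operatorname{tr}A/(pn)$.*

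*Proof.* The minimum exists because $\Phi$ is lower semicontinuous. Let $\lambda$ be the indicator of the set, and let $S$ be its surviving part. Note that $F(w)=(w-v)^\top A(w-v)$.

If $|S|\ge\alpha pn/2\ge2d+2$, the inverse Wishart formula gives, in expectation over the data,

$$\mathbb EF(w_m)=\frac{s^2\operatorname{tr}(A\Sigma^{-1})}{|S|-d-1}\le\frac{Cs^2\operatorname{tr}A}{pn}.$$

The remaining masks have total probability at most $e^{-\alpha pn/8}\le n^{-2d-6}$. Those with $|S|<d$ contribute zero.

By a union bound, with probability at least $1-n^{-2}$, each input in the set is at distance at least $n^{-d-2}$ from the span of any $d-1$ others. For an invertible square matrix $X$, $\operatorname{tr}(X^\top X)^{-1}$ is the sum of the inverse squared distances of each row from the span of the other rows. On this event, therefore, $\operatorname{tr}H_m^{-1}\le n^{2d+5}$ whenever $|S|\ge d$. In expectation over the noise, the remaining masks then contribute at most $s^2\operatorname{tr}A/n$. Markov's inequality finishes the proof. ∎

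Lemma 4 with $(v,s)=(w^*,\sigma)$, together with part (a), gives **Theorem 3(b)**.

For Theorem 4 we first derive a dichotomy. With high probability, Assumption 2(i) also holds for linear functions of $(x_i,\zeta_i)\in\mathbb R^{d+1}$. Let $\lambda$ minimize $\Phi$. The vector $w^\circ$ of Proposition 1 fits at least $0.1n>\beta n$ labels within $\tau$ in one of the two groups of examples. In that group the residual is $\langle(x_i,\zeta_i),(v-w^\circ,s)\rangle$, where $(v,s)$ is $(w^*,\sigma)$ or $(0,\rho)$. Hence, for one of these two pairs,

$$\|w_\lambda-v\|+s\le C\sqrt{pn\min\Phi/\operatorname{tr}A}.\tag{16}$$

**Proof of Theorem 4(a).** By Lemma 4, the right side of (16) is at most $C\sigma<1$. This excludes $(v,s)=(0,1)$, so $\|w_\lambda-w^*\|\le C\sigma$. ∎

For the remaining parts, let $J$ be the set of mislabeled examples. Let $v_0$ be the projection of $w^*$ onto the span of the validation inputs. Then $F(v_0)=0$ and $\mathbb E\|v_0\|^2=k/d$. So with high probability, $\|v_0\|\le C_2\sqrt{k/d}$.

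**Proof of Theorem 4(b).** Put $v=p_ww$ and $\gamma=(1-p_w)/p_w$. Averaging over the masks turns the upper level of (2) into

$$F_\gamma(v)=F(v)+\gamma\,v^\top\operatorname{diag}(A)\,v.$$

The lower level is strictly convex by (5). It is solved by $v$ exactly when $\sum_i\lambda_ib_i(v)=0$, where

$$b_i(v)=y_ix_i-Q_iv,\qquad Q_i=x_ix_i^\top+\gamma\operatorname{diag}(x_ix_i^\top).$$

With high probability, at least $0.3n$ indices in $J$ have $|y_i|\ge1/2$, and $\|\sum_Jy_ix_i\|\le C\sqrt{nd}$. For every unit vector $u$, Assumption 2 and Cauchy–Schwarz then give

$$\sum_J|y_i\langle x_i,u\rangle|\ge cn,\qquad\sum_J|u^\top Q_iv|\le(1+\gamma)Kn\|v\|.$$

Since $n\ge Cd$, there is $c_1\in(0,1/2]$ such that

$$\sum_J|\langle b_i(v),u\rangle|\ge5\Big\|\sum_Jb_i(v)\Big\|\qquad\text{whenever }\|u\|=1,\ \|v\|\le c_1.$$

By the separation theorem, $-\frac56\sum_Jb_i(v)=\sum_Jt_ib_i(v)$ for some $|t_i|\le1/6$. Set $\lambda_i=\frac56+t_i$ on $J$ and $\lambda_i=0$ elsewhere. Then $\lambda\in\Lambda$, and its lower-level solution is $v$. So every $v$ with $\|v\|\le c_1$ is attained using mislabeled examples alone.

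If $\gamma=0$, then $v_0$ is attained when $k\le cd$. It has zero validation loss and $\|v_0-w^*\|\ge1/2$.

If $\gamma>0$ and $k\ge C\log d$, then $\frac12I\preceq\operatorname{diag}(A)\preceq\frac32I$ with high probability. Let $v_\gamma$ be the unique minimizer of $F_\gamma$. From $F_\gamma(v_\gamma)\le F_\gamma(v_0)$ we get $\|v_\gamma\|\le\sqrt3\|v_0\|\le c_1$. Hence $v_\gamma$ is attained, so it is the predictor at every minimizer of (2). It satisfies $\|v_\gamma-w^*\|\ge1/2$. ∎

**Proof of Theorem 4(c).** Take $\rho=3C_2\sqrt{k/d}$. Condition on a validation set with $0<\|v_0\|\le\rho/3$. Choose $b\in[0,1/2]$ with $\rho b/(1+b)=\|v_0\|$, and put $z_i=\langle x_i,v_0\rangle/\|v_0\|$. Accept each $i\in J$ independently with probability $\exp(-b(z_i-\zeta_i)^2/2)$.

The overall acceptance probability is $(1+2b)^{-1/2}>0.7$. So with high probability at least $0.4n$ examples are accepted. Given the accepted set, these examples are i.i.d. Gaussian, with

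$$\operatorname{Var}z_i=\frac{1+b}{1+2b}\ge\frac34,\qquad\zeta_i\mid x_i\sim N\Big(\frac{bz_i}{1+b},\frac1{1+b}\Big).$$

The directions of $x_i$ orthogonal to $v_0$ are unaffected. Thus the accepted examples satisfy the hypothesis of Lemma 4 with $v=v_0$ and $s\le\rho$. It follows that

$$\min\Phi\le C\rho^2\operatorname{tr}A/(pn)\le Ck/(pn).$$

The right side of (16) is therefore at most $C_3\rho$, where $C_3$ does not depend on $\sigma$. Choose $\sigma=2C_3\rho$. This excludes $(v,s)=(w^*,\sigma)$. So when $k\le cd$, every minimizer has $\|w_\lambda\|\le C_3\rho\le1/2$, and hence $\|w_\lambda-w^*\|^2\ge1/4$. ∎
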